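\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,tcolorbox}
\usepackage[centering]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title[Heavy tails in the uniform DKW inequality]{The price of heavy tails in the uniform Dvoretzky--Kiefer--Wolfowitz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bartl and Mendelson proved a uniform Dvoretzky--Kiefer--Wolfowitz inequality that is governed by Talagrand's $\gamma_1$-functional and requires subexponential tails. We determine what is left of it when only $q\geq 2$ moments are available. For isotropic random vectors in $\R^d$ whose marginals have bounded densities and bounded $q$-th moments, we find the worst-case sample size needed to reach a small accuracy $\eps$ on a set $A\subset S^{d-1}$ with $\gamma_1(A)\leq\gamma$, where $1\leq\gamma\leq d$. The upper and lower bounds match up to constants that do not depend on $\eps$, $\gamma$ or $d$.

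In particular, isotropy and bounded densities alone give a uniform error of at most $\sqrt\Delta$, with probability at least $1-\exp(-\Delta m/2)$ over a sample of size $m$, once
\[ \Delta\geq c\,\frac{\gamma^{2/3}d^{1/3}}{m}, \]
and for large $m$ this threshold is optimal in the worst case. The sharp bound for $q>2$ rests on a structure theorem for the heavy-tailed directions of a random vector.
\end{abstract}

\maketitle

\section{Introduction}

Let $F$ be a distribution function on the line and let $F_m$ be its empirical version, based on $m$ independent observations. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{DKW,Massart}, the event $\|F_m-F\|_{L_\infty}>\sqrt\Delta$ has probability at most $2\exp(-2\Delta m)$. Tails play no role in this statement. They do matter when many distribution functions have to be recovered from one sample, and this article determines by how much.

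Let $X$ be an isotropic random vector in $\R^d$ (centred, with identity covariance), let $X_1,\dots,X_m$ be independent copies of $X$, and let $\P_m$ be their empirical measure. Put $F_x(t)=\P(\inr{X,x}\leq t)$ and $F_{m,x}(t)=\P_m(\inr{X,x}\leq t)$. For $A\subset S^{d-1}$, which we take to be finite or countable for the sake of measurability, set
\[ Z_m(X,A)=\sup_{x\in A}\|F_{m,x}-F_x\|_{L_\infty}. \]
The bounded differences inequality \cite[Theorem 6.2]{BLM} gives
\begin{equation}\label{eq:conc}
\P\big(Z_m(X,A)>\E Z_m(X,A)+t\big)\leq\exp(-2mt^2),\qquad t>0,
\end{equation}
so a uniform DKW inequality amounts to a bound on $\E Z_m(X,A)$. The size of $A$ is measured by Talagrand's functional
\[ \gamma_1(A)=\inf\sup_{x\in A}\sum_{s\geq0}2^s\|x-\pi_sx\|_2 . \]
Here the infimum runs over sequences $A_s\subset A$ with $|A_0|=1$ and $|A_s|\leq 2^{2^s}$, and $\pi_sx$ is a point of $A_s$ closest to $x$. One always has $\gamma_1(A)\lesssim d$.

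\subsection{What is known}
There are two benchmarks for the range of $\Delta$ in which $Z_m(X,A)\leq\sqrt\Delta$ holds with probability at least $1-2\exp(-c\Delta m)$. VC-theory gives $\Delta\gtrsim d/m$, see \cite[Corollary 2.8]{BMs}. That bound holds for every $X$ but ignores $A$. The second benchmark is due to Bartl and Mendelson, who first treated the gaussian case in \cite{BMg}. We state it for linear functionals.

\begin{theorem}[\cite{BM}]\label{thm:BM}
Let $X$ be isotropic. Suppose that for each $x\in S^{d-1}$, $\inr{X,x}$ has a density bounded by $D$ and $\P(|\inr{X,x}|\geq Lt)\leq2e^{-t}$ for $t>0$. If $1\leq\gamma_1(A)\leq m$ and
\[ \Delta\geq c_1(L,D)\frac{\gamma_1(A)}m\log^2\Big(\frac{em}{\gamma_1(A)}\Big), \]
then $\P(Z_m(X,A)>\sqrt\Delta)\leq2\exp(-c_2(L,D)\Delta m)$.
\end{theorem}

They also showed that the tail assumption cannot simply be dropped: without it, a set with $\gamma_1(A)\leq10$ can produce an error of constant order \cite[Section 4.1]{BM}. The dimension of their example is at least exponential in $m$, whereas VC-theory excludes such behaviour only when $d$ is much smaller than $m$.

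\begin{tcolorbox}
\begin{question}\label{qu}
Suppose that the marginals of $X$ have bounded densities but only finitely many moments. In terms of $\gamma_1(A)$ and $d$, how large must $m$ be to guarantee that $\E Z_m(X,A)\leq\eps$?
\end{question}
\end{tcolorbox}

\subsection{Random vectors with finitely many moments}

\begin{assumption}\label{ass}
The random vector $X$ is isotropic, and for every $x\in S^{d-1}$,
\begin{enumerate}[(a)]
\item $\|\inr{X,x}\|_{L_q}\leq L$;
\item $\inr{X,x}$ has a density bounded by $D$.
\end{enumerate}
\end{assumption}

For $q=2$ and $L\geq1$, part (a) follows from isotropy. Given $q,L,D$, let $m_q(\eps,\gamma,d)$ be the least integer $m_0$ such that $\E Z_m(X,A)\leq\eps$ for all $m\geq m_0$, all $X$ in $\R^d$ that satisfy Assumption \ref{ass}, and all $A\subset S^{d-1}$ with $\gamma_1(A)\leq\gamma$. Our answer to Question \ref{qu} depends on how $d$ compares with
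\[ K=\frac{\gamma}{\eps^{1+1/q}} . \]
Define
\[
k_q(K,d)=\begin{cases}K^{\frac q{q+1}}d^{\frac1{q+1}}&\text{if }d\leq K,\\[2pt]
K+(K/\Lambda)^{2/3}d^{1/3}&\text{if }d>K,\end{cases}
\qquad
\Lambda=\begin{cases}\log(ed/K)&\text{if }q=2,\\ \log(ed)&\text{if }q>2.\end{cases}
\]

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Let $2\leq q<\infty$, $L\geq3\sqrt q$ and $D\geq1$. There are $c_1,c_2,\eps_0>0$, depending only on $q,L,D$, such that for all $d\geq2$, $1\leq\gamma\leq d$ and $0<\eps\leq\eps_0$,
\[ c_1\frac{k_q(K,d)}\eps\leq m_q(\eps,\gamma,d)\leq c_2\frac{k_q(K,d)}\eps . \]
\end{theorem}
\end{tcolorbox}

This is a worst-case statement: the lower bound is attained by suitable pairs $(X,A)$, and is not claimed for every set. When $q=2$ the two regimes have the same exponents, and Theorem \ref{thm:main} yields a DKW inequality whose threshold is a geometric mean of $\gamma/m$ and $d/m$.

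\begin{tcolorbox}
\begin{corollary}\label{cor}
Let $X$ be isotropic in $\R^d$, let $\gamma\geq\max\{1,\gamma_1(A)\}$, and suppose that $\inr{X,x}$ has a density bounded by $D$ for every $x\in A$. If
\[ \Delta\geq c_1(D)\frac{\gamma^{2/3}d^{1/3}}m, \]
then $Z_m(X,A)\leq\sqrt\Delta$ with probability at least $1-\exp(-\Delta m/2)$.

Conversely, for $d\geq2$ and $1\leq\gamma\leq d$ there are such $X$ and $A$, with $D=1$, for which $\E Z_m(X,A)\geq c_2(\gamma^{2/3}d^{1/3}/m)^{1/2}$ whenever $m\geq c_3d^{5/3}\gamma^{-2/3}$. The constants $c_2,c_3$ are absolute.
\end{corollary}
\end{tcolorbox}

\begin{remark}\hfill
\begin{enumerate}[(a)]
\item For every $q$ one has $m_q(\eps_0,1,d)\sim d^{1/3}/\log^{2/3}(ed)$. Thus a set with $\gamma_1(A)\leq1$ can produce the error $\eps_0$ in dimension of order $m^3\log^2m$, and not in a dimension of smaller order. Assuming any fixed number of moments changes only the constants.
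\item When $\eps$ is so small that $d\leq K$, the sample size is $\gamma^{q/(q+1)}d^{1/(q+1)}/\eps^2$. In this range every additional moment helps.
\item A class of centred, variance one functions that spans a $d$-dimensional subspace of $L_2$ becomes a class of linear functionals once an orthonormal basis is chosen. Corollary \ref{cor} therefore covers every such class whose members have densities bounded by $D$.
\end{enumerate}
\end{remark}

\subsection{On the difference between $q=2$ and $q>2$}
For $q=2$ the sample size keeps growing as $d$ passes $K$. For $q>2$ it stays of order $K/\eps$ throughout the range $K\leq d\leq K\log^2K$. The reason is the following structure theorem, which needs no assumption on densities.

\begin{theorem}\label{thm:structure}
For $q>2$ and $L\geq1$ there is $C=C(q,L)\geq2$ with the following property. Let $X$ be isotropic in $\R^d$ and satisfy Assumption \ref{ass}(a). Let $\ell\geq q$ be an even integer, let $a\geq1$, and suppose that
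\begin{equation}\label{eq:lambda}
\lambda\geq\max\{C,\log d\}\qquad\text{and}\qquad\lambda^{C\ell}\leq d.
\end{equation}
Then there is a family $\mathcal B$ of at most $\exp(d/\lambda^3)$ Borel sets, each with $\P(X\in B)\leq Ca^{-q}$, such that every $v\in B_2^d$ has some $B\in\mathcal B$ for which
\[ \E\,|\inr{X,v}|^\ell1_{\{X\notin B\}}\leq(C\ell)^{\ell/2}a^{\ell-q}. \]
\end{theorem}

For a single $v$ one may take $B=\{|\inr{\cdot,v}|>a\}$. The point is that few sets serve all directions: if $\ell$ is fixed and $d$ is large, $\exp(d^{1-3/(C\ell)})$ sets suffice. The theorem is false for $q=2$. Otherwise Section \ref{sec:upper} would give the upper bound with $\Lambda=\log(ed)$ for $q=2$ as well, contradicting the lower bound in Theorem \ref{thm:main}.

\subsection{Related literature, structure, and notation}

\emph{Related literature:}
Apart from \cite{BM}, the closest work is that of Lugosi and Mendelson \cite[Theorem 3]{LM}. They compare empirical and true probabilities uniformly over a class, with no tail assumption, under one condition on packing numbers and another on a Rademacher average. Bounding that average through $\E\|X\|_2^2=d$ leads back to $\Delta\gtrsim d/m$. The recent article \cite{BM26} also covers some heavy-tailed classes, but concerns the $L_1$ distance between distribution functions. We are not aware of an earlier lower bound that captures the dependence on $d$ in Question \ref{qu}.

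Several ingredients of our proofs are borrowed. Lemma \ref{lem:pert} and the chaining of half-spaces in Lemma \ref{lem:chain} follow \cite{BM}. Lemma \ref{lem:count}(b) is the PAC-Bayesian counting argument of Oliveira and Rico \cite[Section 4]{OR}, which builds on \cite{CG}. Small perturbations of one direction serve as counterexamples in \cite{BM} and, for hyperplane tessellations, in \cite{DS}. The proof of Theorem \ref{thm:structure} uses the gaussian shift from Talagrand's proof of the dual Sudakov inequality \cite[Section 3.3]{LT}, and the idea of splitting a space according to a gradient of low complexity \cite{CD,Eldan}. Moments of the inner product of two independent copies are a standard tool for studying \emph{typical} marginals \cite{BCG}; here they are used to handle all marginals.

\emph{Structure:}
Section \ref{sec:overview} outlines the argument. Section \ref{sec:upper} proves the upper bound, given Theorem \ref{thm:structure}, which is established in Section \ref{sec:structure}. Section \ref{sec:lower} constructs the examples and completes the proofs.

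\emph{Notation:}
Unless they are called absolute, the constants $c,c_1,\dots$ and those implicit in $\lesssim$ and $\sim$ may depend on $q,L,D$, and on nothing else. We write $B_2^d$ for the Euclidean unit ball, $G,G_i$ for independent standard gaussian vectors in $\R^d$, and $\|\cdot\|_{\HS}$ for the Euclidean norm of a tensor. The least even integer that is at least $q$ is denoted by $\ell_0$.

\section{Proof overview}\label{sec:overview}

Since the densities are bounded, an error of order $\eps$ arises if a change of direction moves $k=\eps m$ well-placed sample points by $\eps$. The $L_q$ bound allows a \emph{fixed} perturbation $v$ to do so when $\|v\|_2\gtrsim\delta=\eps^{1+1/q}$. At that scale the logarithm of the covering number of $A$ is at most of order $K=\gamma/\delta$.

\vspace{0.5em}\noindent\emph{Step 1: scales above $\delta$.}
Half-spaces whose normals are $t$ apart differ on a set of measure $\lesssim t^{q/(q+1)}$, and chaining gives the first regime and the term $K$ in the second. The matching example places the heavy-tailed part of $X$ inside a thin slab around the threshold.

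\vspace{0.5em}\noindent\emph{Step 2: scales below $\delta$.}
A perturbation that depends on the sample can be much shorter. A multiple of the sum of $k$ sample points moves all of them by $\eps$ while having norm only $\delta\sqrt{k/d}$. If the heavy part of $X$ essentially takes $M$ values, there are about $\exp(k\log(eM/k))$ such sums. Equating $\gamma$ with $\delta\sqrt{k/d}\cdot k\log(eM/k)$ gives the second regime. One can take $M\sim d$ when $q=2$, while for $q>2$ our example needs a higher power of $d$.

\vspace{0.5em}\noindent\emph{Step 3: there is no cheaper example for $q>2$.}
This is the content of Theorem \ref{thm:structure}. Up to a linear map, the gradient of a truncated $\ell$-th moment of $\inr{X,u}$ can be estimated from very noisy observations of $u$, and therefore takes few essentially different values. On a set where it is almost constant, the moments obey an inequality resembling the gaussian recursion $M_\ell=(\ell-1)M_2M_{\ell-2}$. Iterating that inequality removes the heavy tails.

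\section{Proof of the upper bound}\label{sec:upper}

\begin{proposition}\label{prop:upper}
Let $\gamma\geq\max\{1,\gamma_1(A)\}$ and $0<\eps\leq1$. Let $X$ satisfy Assumption \ref{ass}, with part (b) required only for $x\in A$. If $\eps m\geq k_q(K,d)$, then $\E Z_m(X,A)\lesssim\eps$.
\end{proposition}

The hypotheses of the proposition are in force throughout this section.

\subsection{Preliminary estimates}

\begin{lemma}[see {\cite[Section 3.1]{BM}}]\label{lem:pert}
For $x,y\in A$, $t\in\R$ and $r>0$,
\begin{gather}
\P\big(\{\inr{X,x}\leq t\}\triangle\{\inr{X,y}\leq t\}\big)\lesssim\|x-y\|_2^{q/(q+1)},\label{eq:sym}\\
\|F_{m,x}-F_x\|_{L_\infty}\leq\|F_{m,y}-F_y\|_{L_\infty}+[\P+\P_m](|\inr{X,x-y}|>r)+2Dr.\label{eq:pert}
\end{gather}
\end{lemma}
\begin{proof}
On the event $|\inr{X,x-y}|\leq r$ we have
\[ 1_{\{\inr{X,y}\leq t-r\}}\leq1_{\{\inr{X,x}\leq t\}}\leq1_{\{\inr{X,y}\leq t+r\}}. \]
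Integrating against $\P$ and $\P_m$ gives \eqref{eq:pert}. The same inequalities bound the left side of \eqref{eq:sym} by $2Dr+(L\|x-y\|_2/r)^q$, and it remains to optimise $r$.
\end{proof}

\begin{lemma}\label{lem:chain}
For $0\leq s\leq S$, let $\pi_s\colon A\to A$ take at most $\exp(c2^s)$ values and satisfy $\|x-\pi_sx\|_2\leq\eta_s$, where $(\eta_s)$ is non-increasing. Then
\[ \E Z_m(X,\pi_SA)\lesssim4^{-S}+\frac{2^S}m+\frac1{\sqrt m}\Big(1+\sum_{s=0}^S2^{s/2}\eta_s^{q/(2q+2)}\Big). \]
\end{lemma}
\begin{proof}
For $y\in A$, let $R_{s,y}$ consist of one quantile of $F_y$ at each level $(i-\frac12)4^{-s}$, $1\leq i\leq4^s$. By monotonicity,
\[ \|F_{m,y}-F_y\|_{L_\infty}\leq4^{-S}+\max_{t\in R_{S,y}}|F_{m,y}(t)-F_y(t)|. \]
Given $x\in A$ and $t\in R_{S,\pi_Sx}$, choose $t_s\in R_{s,\pi_sx}$ with $|F_{\pi_sx}(t_s)-F_{\pi_sx}(t)|\leq4^{-s}$ and $t_S=t$. Put $E_s=\{\inr{X,\pi_sx}\leq t_s\}$ and $E_{-1}=\emptyset$. As $(x,t)$ varies, there are at most $\exp(c'2^s)$ functions $1_{E_s}-1_{E_{s-1}}$. For $s\geq1$ their second moments are $\lesssim4^{-s}+\eta_{s-1}^{q/(q+1)}$, by \eqref{eq:sym}. For $N$ functions bounded by $1$ with second moments at most $\sigma^2$, Bernstein's inequality gives
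\[ \E\max_f|(\P_m-\P)f|\lesssim\sigma\sqrt{\frac{\log(2N)}m}+\frac{\log(2N)}m . \]
Summing this over $0\leq s\leq S$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:count}\hfill
\begin{enumerate}[(a)]
\item Let $\mathcal E$ be a finite family of sets with $\P(X\in E)\leq p$ for $E\in\mathcal E$. For every $\beta>0$,
\[ \E\max_{E\in\mathcal E}m\P_m(X\in E)\leq\frac{\log|\mathcal E|+mpe^\beta}\beta . \]
\item For all $k,\eta,r>0$,
\[ \E\sup_{\|v\|_2\leq\eta}m\P_m(|\inr{X,v}|>r)\lesssim k+m\Big(\frac\eta r\big(1+\sqrt{d/k}\big)\Big)^q . \]
\end{enumerate}
\end{lemma}
\begin{proof}
A binomial variable $N$ satisfies $\E e^{\beta N}\leq\exp((e^\beta-1)\E N)$. Together with Jensen's inequality this gives (a).

In (b) we may take $\eta=1$. Put $N(z)=m\P_m(|\inr{X,z}|>r)$ and $V(z)=N(z)-(e-1)\E N(z)$, so that $\E e^{V(z)}\leq1$. Let $\sigma_v$ be the law of $v+G/\sqrt k$. For $v\in B_2^d$ its relative entropy with respect to $\sigma_0$ is at most $k/2$, and the variational formula for entropy yields
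\[ \E\sup_{v\in B_2^d}\int V\,d\sigma_v\leq\frac k2+\E\log\int e^V\,d\sigma_0\leq\frac k2 . \]
By the symmetry of $G$ we have $\int N\,d\sigma_v\geq N(v)/2$. By Markov's inequality,
\[ \int\E N\,d\sigma_v\leq m(L/r)^q\,\E\|v+G/\sqrt k\|_2^q\lesssim mr^{-q}\big(1+\sqrt{d/k}\big)^q .\qedhere \]
\end{proof}

\subsection{Setting up the chain}
Put
\[ k=\eps m,\qquad k_0=k_q(K,d),\qquad\delta=\eps^{1+1/q}=\gamma/K . \]
Since $\gamma\geq1$, we have $K\geq1/\eps$ and $k\geq k_0\geq1/\eps$; in particular $m\geq\eps^{-2}$. The definition of $\gamma_1$ provides maps $\pi_s\colon A\to A$ with at most $2^{2^s}$ values and $\|x-\pi_sx\|_2\leq2\gamma2^{-s}$. In each of the two regimes we find a map $\pi_S$ for which $\|x-\pi_Sx\|_2\leq8\delta$,
\begin{equation}\label{eq:start}
\E Z_m(X,\pi_SA)\lesssim\eps,
\end{equation}
and, for some constant $c\geq1$,
\begin{equation}\label{eq:end}
\E\sup_{x\in A}m\P_m(|\inr{X,x-\pi_Sx}|>c\eps)\lesssim k .
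\end{equation}
As $\P(|\inr{X,x-\pi_Sx}|>\eps)\leq(8L)^q\eps$, Proposition \ref{prop:upper} then follows from \eqref{eq:pert} with $r=c\eps$.

\subsection{The case $d\leq K$}
Here $k_0\geq K^{2/3}d^{1/3}\geq d$. Let $s_*\leq S$ be the least integers with $2^{s_*}\geq d$ and $2^S\geq k_0$. For $s>s_*$ we redefine $\pi_s$. Each fibre of $\pi_{s_*}$ lies in a ball of radius $2\gamma2^{-s_*}$. By the volumetric estimate it contains a net of itself with mesh $2\gamma2^{-s_*}8^{s_*-s}$ and at most $(3\cdot8^{s-s_*})^d$ points. The union of these nets has at most $\exp(c2^s)$ points, so Lemma \ref{lem:chain} applies with
\[ \eta_s=2\gamma2^{-s}\min\{1,4^{s_*-s}\}. \]
The terms $2^{s/2}\eta_s^{q/(2q+2)}$ grow geometrically up to $s_*$ and decay geometrically afterwards. Their sum is therefore
\[ \lesssim\big(d(\gamma/d)^{q/(q+1)}\big)^{1/2}=\sqrt{\eps k_0}\leq\eps\sqrt m, \]
which gives \eqref{eq:start}. Moreover $\eta_S\leq8\delta Kd^2/k_0^3\leq8\delta$. Since $k\geq d$, Lemma \ref{lem:count}(b) with $\eta=8\delta$ and $r=\eps$ gives \eqref{eq:end}.

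\subsection{The case $d>K$}
Let $S$ be the least integer with $2^S\geq K$, so that $\|x-\pi_Sx\|_2\leq2\delta$. With $\eta_s=2\gamma2^{-s}$ the sum in Lemma \ref{lem:chain} is $\lesssim\sqrt{\eps K}$, and \eqref{eq:start} follows because $K\leq k$.

To prove \eqref{eq:end}, set $\lambda=k_0\Lambda/K$. By the definition of $k_0$,
\begin{equation}\label{eq:lam2}
\lambda\geq\Lambda\geq1,\qquad\lambda\geq(d/K)^{1/3},\qquad d\leq\lambda^2k .
\end{equation}
Let $J$ be the least positive integer with $2^J\geq\lambda$, and write
\[ x-\pi_Sx=\sum_{j=1}^Jw_j(x)+(x-\pi_{S+J}x),\qquad w_j(x)=\pi_{S+j}x-\pi_{S+j-1}x . \]
The last term has norm at most $2\delta/\lambda$. By Lemma \ref{lem:count}(b) and \eqref{eq:lam2},
\[ \E\sup_{x\in A}m\P_m(|\inr{X,x-\pi_{S+J}x}|>\eps)\lesssim k . \]
The link $w_j$ takes at most $\exp(4K2^j)$ values, all of norm at most $6\delta2^{-j}$. It is enough to find thresholds $r_j$ with $\sum_{j\leq J}r_j\lesssim\eps$ and $\sum_{j\leq J}N_j\lesssim k$, where
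\[ N_j=\E\max_{x\in A}m\P_m(|\inr{X,w_j(x)}|>r_j). \]

\vspace{0.5em}\noindent\emph{First choice of thresholds.}
Let $r_j=6L\eps2^{-j/4}$. Each of the events in $N_j$ has probability at most $\eps2^{-3j/2}$. Lemma \ref{lem:count}(a) with $e^\beta=2^j$ gives $N_j\lesssim K2^j/j+k2^{-j/2}$, whence
\[ \sum_{j\leq J}N_j\lesssim\frac{K\lambda}J+k=\frac\Lambda Jk_0+k . \]
This suffices when $\Lambda\lesssim J$. By \eqref{eq:lam2}, that is always so for $q=2$. For $q>2$ it is so if $\lambda<C$ or $\lambda^{C\ell_0}>d$, with $C$ as in Theorem \ref{thm:structure}.

\vspace{0.5em}\noindent\emph{Second choice of thresholds.}
In the remaining case $q>2$, $\lambda\geq\max\{C,\log d\}$ and $\lambda^{C\ell_0}\leq d$. Let $\ell_*\geq\ell_0$ be the largest even integer with $\lambda^{C\ell_*}\leq d$. By maximality, $\Lambda\lesssim\ell_*J$. Apply Theorem \ref{thm:structure} with
\[ \ell_j=\min\{\ell_0j2^j,\ell_*\}\qquad\text{and}\qquad a_j=\eps^{-1/q}2^{j/8} \]
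to obtain a family $\mathcal B_j$, and note that $ma_j^{-q}\leq k2^{-j/4}$. Put
\[ r_j=6\delta2^{-j}\cdot2^{j/8}a_j\sqrt{C\ell_j}\lesssim\eps\sqrt j\,2^{-j/4}. \]
By Markov's inequality, each value $w$ of $w_j$ has some $B_w\in\mathcal B_j$ with
\begin{equation}\label{eq:offB}
\P(|\inr{X,w}|>r_j,\ X\notin B_w)\leq a_j^{-q}2^{-j\ell_j/8}.
\end{equation}
Use Lemma \ref{lem:count}(a) twice: for $\mathcal B_j$ with $\beta=1$, and for the events in \eqref{eq:offB} with $e^\beta=2^{j\ell_j/8}$. This gives
\[ N_j\lesssim\frac d{\lambda^3}+k2^{-j/4}+\frac{K2^j}{j\ell_j}
\leq\frac k\lambda+k2^{-j/4}+\frac K{j^2}+\frac{K2^j}{j\ell_*}. \]
Since $J\leq2^J\leq2\lambda$, we conclude that $\sum_{j\leq J}N_j\lesssim k+K\lambda/(J\ell_*)\lesssim k$. This proves \eqref{eq:end} and Proposition \ref{prop:upper}. \qed

\section{Proof of the structure theorem}\label{sec:structure}

In this section implicit constants depend only on $q$ and $L$, and $C$ is chosen large compared with them. Note that $\ell\geq4$, and that $\ell\log\lambda\leq\lambda/C$ by \eqref{eq:lambda}.

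\subsection{Moment tensors}
Let $\mu$ be the law of $X$. By the inequalities of Jensen and Minkowski, $d^{q/2}\leq\E\|X\|_2^q\leq L^qd^{q/2}$. Let $\nu$ be the probability measure with density $\|y\|_2^q/\E\|X\|_2^q$ with respect to $\mu$, and view $Y(y)=\sqrt d\,y/\|y\|_2$ as a random vector on $(\R^d,\nu)$. Then
\[ \|Y\|_2=\sqrt d\qquad\text{and}\qquad\|\inr{Y,x}\|_{L_q(\nu)}\leq L\|x\|_2 . \]
If $\Omega\subset a\sqrt dB_2^d$ is a Borel set and $Q$ is a homogeneous polynomial of degree $\ell$, then
\begin{equation}\label{eq:hom}
a^{q-\ell}\int_\Omega Q\,d\mu=\E_\nu\,\psi\,Q(Y),\qquad
\psi(y)=1_\Omega(y)\Big(\frac{\|y\|_2}{a\sqrt d}\Big)^{\ell-q}\frac{\E\|X\|_2^q}{d^{q/2}}\in[0,L^q].
\end{equation}
Put $q_0=\min\{q,3\}$, $\kappa=(q_0-2)/4\in(0,\frac14]$ and $\rho=q_0/(2\kappa)\geq6$. Thus $\frac1\rho+\frac{2+2\kappa}{q_0}=1$.

\begin{lemma}\label{lem:tensor}\hfill
\begin{enumerate}[(a)]
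\item For every integer $j\geq3$, $\|\E_\nu fY^{\otimes j}\|_{\HS}^2\lesssim d^{j-1-\kappa}\|f\|_{L_\rho(\nu)}^2$.
\item The unit ball of $L_\rho(\nu)$ can be split into at most $\exp(5\sqrt d)$ parts, so that any $f,g$ in the same part satisfy $\|\E_\nu(f-g)Y^{\otimes2}\|_{\HS}^2\lesssim d^{1-\kappa/10}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let a prime denote an independent copy, and put $\xi=\inr{Y,Y'}/\sqrt d$. Then $|\xi|\leq\sqrt d$ and $\|\xi\|_{L_q}\leq L$. Expanding the square and using H\"older's inequality, respectively, we obtain
\begin{equation}\label{eq:holder}
\|\E_\nu fY^{\otimes j}\|_{\HS}^2=d^{j/2}\,\E ff'\xi^j,\qquad
\E|ff'||\xi|^{2+2\kappa}\leq L^3\|f\|_{L_\rho(\nu)}^2 .
\end{equation}
Part (a) follows, since $|\xi|^j\leq d^{j/2-1-\kappa}|\xi|^{2+2\kappa}$.

For (b) let $\tau=d^{1/10}$. The kernel $\min\{\xi^2,\tau\}$ defines a self-adjoint operator on $L_2(\nu)$ with Hilbert--Schmidt norm at most $\tau$. At most $\tau^4$ of its eigenvalues exceed $1/\tau$ in modulus. Let $\Pi$ be the projection onto the span of the corresponding eigenvectors. Split the unit ball of that span into at most $(5\tau)^{\tau^4}\leq\exp(5\sqrt d)$ sets of diameter at most $1/\tau$, and classify $f$ by the set that contains $\Pi f$.

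If $f,g$ are in the same class, then $h=f-g$ satisfies $\|\Pi h\|_{L_2}\leq1/\tau$ and $\|h\|_{L_2}\leq\|h\|_{L_\rho}\leq2$. Hence
\[ \E hh'\min\{\xi^2,\tau\}\leq\tau\|\Pi h\|_{L_2}^2+\tau^{-1}\|h\|_{L_2}^2\leq5/\tau . \]
Since $(\xi^2-\tau)_+\leq\tau^{-\kappa}|\xi|^{2+2\kappa}$, \eqref{eq:holder} now gives $\E hh'\xi^2\lesssim\tau^{-\kappa}$, and (b) follows.
\end{proof}

\subsection{An approximate gaussian recursion}
Define the norm $\|x\|_*=\|\inr{Y,x}\|_{L_{\rho\ell}(\nu)}$. Call a nonempty finite set $U\subset2B_2^d$ \emph{moderate} if $\|u\|_*\leq\lambda^3$ for all $u\in U$. In the next two lemmas $u$ is uniformly distributed on $U$. For a partition $\mathcal P$ of $U$ and a refinement $\mathcal P'$ of $\mathcal P$, we write
\[ M_j(y)=\E\big[|\inr{y,u}|^j\,\big|\,\mathcal P\big],\qquad M_j'(y)=\E\big[|\inr{y,u}|^j\,\big|\,\mathcal P'\big],\qquad y\in\R^d. \]

\begin{lemma}\label{lem:step}
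Let $U$ be moderate and let $\Omega\subset a\sqrt dB_2^d$ be a Borel set. There are $\mathcal P$ and $\mathcal P'$, with $|\mathcal P'|\leq\exp(d/\lambda^6)$, for which
\[ \E\int_\Omega\inr{y,u}^\ell\,d\mu(y)\leq\E\int_\Omega\big(M_1'M_{\ell-1}'+(\ell-1)M_2M_{\ell-2}\big)\,d\mu+2a^{\ell-q}. \]
\end{lemma}
\begin{proof}
With $\psi$ as in \eqref{eq:hom}, put $f_{u,i}=\psi\inr{Y,u}^i$. As $U$ is moderate, $\|f_{u,i}\|_{L_\rho(\nu)}\leq L^q\lambda^{3\ell}$ for $0\leq i\leq\ell$. Define
\[ \Theta(z_1,\dots,z_{\ell-1})=\E_\nu\Big[\psi\prod_{i=1}^{\ell-1}\inr{Y,z_i}\,Y\Big],\qquad H(u)=\E_\nu f_{u,\ell-2}Y^{\otimes2}. \]
The matrix $H(u)$ is positive semi-definite because $\ell$ is even.

\vspace{0.5em}\noindent\emph{The first partition.}
Lemma \ref{lem:tensor}(b), applied to the functions $f_{u,\ell-2}/(L^q\lambda^{3\ell})$, gives a partition $\mathcal P$ with at most $\exp(5\sqrt d)$ cells such that $\bar H=\E[H(u)|\mathcal P]$ satisfies
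\begin{equation}\label{eq:H}
\|H(u)-\bar H\|_{\HS}^2\lesssim\lambda^{6\ell}d^{1-\kappa/10}\qquad\text{for all }u\in U .
\end{equation}

\vspace{0.5em}\noindent\emph{The second partition.}
Fix a cell of $\mathcal P$, on which $\bar H$ is a fixed matrix. For $z\in(\R^d)^{\ell-1}$ put
\[ \widehat\Gamma(z)=\Theta(z)-\bar H\sum_{i=1}^{\ell-1}z_i,\qquad\Gamma(u)=\widehat\Gamma(u,\dots,u). \]
Let $\theta^2=\lambda^8/d$. For a fixed $u$ in the cell, let $z_i=u+\theta G_i$, and denote the law of $z$ by $P_u$. By multilinearity,
\[ \widehat\Gamma(z)-\Gamma(u)=\theta\sum_i(H(u)-\bar H)G_i+\sum_{|I|\geq2}\theta^{|I|}\,\E_\nu\Big[f_{u,\ell-1-|I|}\prod_{i\in I}\inr{Y,G_i}\,Y\Big], \]
where $I\subset\{1,\dots,\ell-1\}$. The summands are orthogonal as square integrable functions of $(G_i)$. Their second moments are $\theta^2\|H(u)-\bar H\|_{\HS}^2$ and $\theta^{2|I|}\|\E_\nu f_{u,\ell-1-|I|}Y^{\otimes(|I|+1)}\|_{\HS}^2$, respectively. By \eqref{eq:H} and Lemma \ref{lem:tensor}(a),
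\[ \int\|\widehat\Gamma(z)-\Gamma(u)\|_2^2\,dP_u(z)\leq c\,2^\ell\lambda^{14\ell}d^{-\kappa/10}\leq\frac1{32}, \]
where the last step uses \eqref{eq:lambda} with $C$ large. Thus $E_u=\{z:\|\widehat\Gamma(z)-\Gamma(u)\|_2<\frac14\}$ satisfies $P_u(E_u)\geq\frac12$.

Let $P_0$ be the law of $(\theta G_i)_{i<\ell}$. The density $dP_u/dP_0$ has second moment $\exp((\ell-1)\|u\|_2^2/\theta^2)$ under $P_0$. By the Cauchy--Schwarz inequality, $P_0(E_u)\geq\frac14\exp(-4\ell/\theta^2)$. Points whose images under $\Gamma$ are more than $\frac12$ apart have disjoint sets $E_u$, so a maximal family of such points has at most $4\exp(4\ell/\theta^2)$ members. The cell therefore splits into that many parts, on each of which $\Gamma$ has diameter at most $1$. Doing this in every cell defines $\mathcal P'$, and by \eqref{eq:lambda},
\[ \log|\mathcal P'|\leq5\sqrt d+\log4+4\ell d/\lambda^8\leq d/\lambda^6 . \]

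\vspace{0.5em}\noindent\emph{The inequality.}
Let $u$ be random again, and put $\bar u=\E[u|\mathcal P']$. Then
\[ \E\inr{u-\bar u,\Gamma(u)}=\E\big\langle u-\bar u,\Gamma(u)-\E[\Gamma(u)|\mathcal P']\big\rangle\leq\E\|u-\bar u\|_2\leq2 . \]
Also $\E\inr{\bar u,\bar Hu}=\E\inr{\bar u,\bar H\bar u}\geq0$. It follows that
\[ \E\inr{u,\Theta(u,\dots,u)}\leq\E\inr{\bar u,\Theta(u,\dots,u)}+(\ell-1)\E\inr{u,\bar Hu}+2 . \]
Multiply by $a^{\ell-q}$ and use \eqref{eq:hom}. The left side becomes $\E\int_\Omega\inr{y,u}^\ell d\mu$. After conditioning on $\mathcal P'$, the first term on the right is at most $\E\int_\Omega M_1'M_{\ell-1}'\,d\mu$. After conditioning on $\mathcal P$, the second equals $(\ell-1)\E\int_\Omega M_2M_{\ell-2}\,d\mu$.
\end{proof}

\subsection{Iterating the recursion}

\begin{lemma}\label{lem:iterate}
Let $U$ be moderate. There are Borel sets $\Omega_u\subset a\sqrt dB_2^d$, $u\in U$, of which at most $\exp(d/\lambda^4)$ are distinct, such that
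\[ \E\,\mu(\Omega_u^c)\lesssim a^{-q}\qquad\text{and}\qquad\E\int_{\Omega_u}\inr{y,u}^\ell\,d\mu(y)\lesssim(4\ell)^{\ell/2}a^{\ell-q}. \]
\end{lemma}
\begin{proof}
We build successively finer partitions of $U$, together with sets $\Omega^i$ that depend only on the current cell of $u$. Start with the trivial partition and $\Omega^0=a\sqrt dB_2^d$. In round $i\geq0$, apply Lemma \ref{lem:step} to every current cell and its set $\Omega^i$. This produces partitions $\mathcal P$ and $\mathcal P'$ of $U$. The latter becomes the current partition, and we put
\[ \Omega^{i+1}=\Omega^i\cap\{M_2\leq a^2\}\cap\{M_2'\leq a^2\},\qquad I_i=\E\int_{\Omega^i}\inr{y,u}^\ell\,d\mu(y). \]

Jensen's inequality gives $M_j\leq M_\ell^{j/\ell}$ for $j\leq\ell$. Hence $M_2M_{\ell-2}\leq M_\ell$, and in the same way $M_1'M_{\ell-1}'\leq M_\ell'$. We also have
\begin{equation}\label{eq:young}
(\ell-1)M_2M_{\ell-2}\leq\tfrac14M_\ell+(4\ell M_2)^{\ell/2},\qquad
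M_1'M_{\ell-1}'\leq\tfrac14M_\ell'+(4\ell M_2')^{\ell/2}.
\end{equation}
For the first bound, distinguish whether or not $4\ell M_2\leq M_\ell^{2/\ell}$. The second is proved in the same way, using $M_1'\leq\sqrt{M_2'}$ and $\ell\geq4$.

We use \eqref{eq:young} where $M_2\leq a^2$ (respectively $M_2'\leq a^2$), and the cruder bounds elsewhere. Observe that
\begin{gather*}
\E\int_{\{M_2\leq a^2\}}M_2^{\ell/2}\,d\mu\leq a^{\ell-q}\,\E\int|\inr{y,u}|^q\,d\mu(y)\leq(2L)^qa^{\ell-q},\\
\E\int_{\Omega^i\cap\{M_2>a^2\}}M_\ell\,d\mu=\E\int_{\Omega^i\cap\{M_2>a^2\}}\inr{y,u}^\ell\,d\mu(y)\leq I_i-I_{i+1}.
\end{gather*}
The equality holds because the domain of integration depends only on the $\mathcal P$-cell of $u$. Both estimates also hold with primes. Averaging Lemma \ref{lem:step} over the cells therefore gives
\[ I_i\leq\tfrac12I_i+\ell(I_i-I_{i+1})+R,\qquad R=c(4\ell)^{\ell/2}a^{\ell-q}. \]
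Equivalently, $I_{i+1}\leq(1-\frac1{2\ell})I_i+R/\ell$, and so $I_n\leq e^{-n/(2\ell)}I_0+2R$. By \eqref{eq:hom}, $I_0\leq L^q\lambda^{3\ell}a^{\ell-q}$. Take $n=\lceil6\ell^2\log\lambda\rceil\leq\lambda^2$ and $\Omega_u=\Omega^n$. Then $I_n\lesssim R$, and the final partition has at most $\exp(nd/\lambda^6)\leq\exp(d/\lambda^4)$ cells.

It remains to bound the mass that was removed. By Markov's inequality, $\mu((\Omega^0)^c)\leq L^qa^{-q}$. For fixed $y$, the successive values of $M_2(y)$ and $M_2'(y)$ form a martingale that is closed by $\inr{y,u}^2$. By Doob's inequality, it exceeds $a^2$ at some stage with probability at most $a^{-q}\E|\inr{y,u}|^q$. The $\mu$-integral of this bound is at most $(2L)^qa^{-q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Let $V\subset B_2^d$ be a $d^{-1/2}$-net of $B_2^d$ with $|V|\leq(3\sqrt d)^d$. The dual Sudakov inequality \cite[Section 3.3]{LT} states that, for every norm $\|\cdot\|$ and $t>0$, $B_2^d$ is covered by $\exp(c(\E\|G\|/t)^2)$ balls of radius $t$ in that norm, with $c$ absolute. Since $\E\|G\|_*\leq\sqrt{\rho\ell d}$, the set $V$ splits into at most $\exp(c'\ell d/\lambda^6)\leq\exp(d/\lambda^4)$ pieces of $\|\cdot\|_*$-diameter at most $\lambda^3$.

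Fix a piece $V'$ and a point $v_0\in V'$. The set $U=V'-v_0$ is moderate. By Lemma \ref{lem:iterate} and Markov's inequality, at least half of the points $u\in U$ satisfy both estimates of that lemma individually, with constants four times as large. Remove these points and repeat. After at most $1+\log_2|V|\leq d^2$ repetitions, every $u\in U$ has such a set $\Omega_u$.

Let $\mathcal B$ consist of the sets $B=\Omega_u^c\cup\{|\inr{\cdot,v_0}|>a\}$ obtained from all the pieces. Then $\mu(B)\lesssim a^{-q}$, and $|\mathcal B|\leq d^2\exp(2d/\lambda^4)\leq\exp(d/\lambda^3)$. Every $v\in B_2^d$ can be written as $u+v_0+z$ with $\|z\|_2\leq d^{-1/2}$. Outside the corresponding $B$, both $|\inr{\cdot,v_0}|$ and $|\inr{\cdot,z}|$ are at most $a$, so their $\ell$-th powers have integral at most $L^qa^{\ell-q}$ there. Consequently
\[ \int_{B^c}|\inr{y,v}|^\ell\,d\mu(y)\lesssim3^\ell(4\ell)^{\ell/2}a^{\ell-q}, \]
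which is the claim when $C$ is large.
\end{proof}

\section{The lower bounds}\label{sec:lower}

Throughout this section $d\geq2$ and $1\leq\gamma\leq d$. Call $(X,A)$ an \emph{example} if $X$ satisfies Assumption \ref{ass} with $L=3\sqrt q$ and $D=1$, and $A\subset S^{d-1}$ is a finite set with $\gamma_1(A)\leq\gamma$.

\subsection{Hiding a heavy tail in a slab}
Let $\phi(t)=\P(g\leq t)-\frac12$ for a standard gaussian variable $g$. Fix $1\leq n\leq d-1$ and identify $\R^n$ with the span of $e_2,\dots,e_{n+1}$. Let $W$ be a symmetric isotropic random vector in $\R^n$ with $\|\inr{W,v}\|_{L_q}\leq\sqrt{2q}\|v\|_2$ for all $v$, and let $W_i$ be independent copies of $W$. For a nonempty finite set $T\subset RB_2^n$ with $R\leq1$, put
\[ b(N)=\E\max_{v\in T}\sum_{i=1}^N\phi(\inr{W_i,v}). \]
The summands are centred, so $b$ is nonnegative and non-decreasing by Jensen's inequality.

\begin{lemma}\label{lem:plant}
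For $0<p\leq\frac14$ there are a random vector $X$ that satisfies Assumption \ref{ass} with $L=3\sqrt q$ and $D=1$, and a finite set $A\subset S^{d-1}$, such that
\[ \gamma_1(A)\leq c\,p^{1+1/q}R\log(2|T|)\qquad\text{and}\qquad\E Z_m(X,A)\geq\frac{b(\lfloor mp\rfloor)}{2m}\quad\text{for all }m . \]
The constant $c$ is absolute.
\end{lemma}
\begin{proof}
Let $X'=\frac12p^{-1/q}W+pG$, with $G$ independent of $W$. Then $p\operatorname{Cov}(X')\preceq\frac12\mathrm{Id}$, so
\[ \Sigma=\frac{\mathrm{Id}-p\operatorname{Cov}(X')}{1-p}\qquad\text{satisfies}\qquad\tfrac12\mathrm{Id}\preceq\Sigma\preceq\tfrac43\mathrm{Id}. \]
Let $X$ be distributed as $X'$ with probability $p$, and as $\Sigma^{1/2}G$ otherwise. It is symmetric and isotropic. Each of its marginals has a density bounded by $(2\pi)^{-1/2}+\pi^{-1/2}<1$, and $L_q$-norm at most $\frac12\sqrt{2q}+p\sqrt q+\sqrt{4q/3}\leq3\sqrt q$.

Put $\eta=2p^{1+1/q}\leq\frac12$ and
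\[ A=\{x_v:v\in T\},\qquad x_v=\sqrt{1-\eta^2\|v\|_2^2}\;e_1+\eta v . \]
The diameter of $A$ is at most $4\eta R$. Take $A_s=A$ if $s\geq1$ and $2^{2^s}\geq|T|$, and let $A_s$ be a singleton otherwise. This gives the bound on $\gamma_1(A)$.

The choice of $\eta$ ensures that $\inr{X',x_v}=p(\inr{W,v}+\inr{G,x_v})$. Condition on the set $I$ of sample points drawn from $X'$ and on their vectors $(W_i)_{i\in I}$. Choose $v\in T$ to maximise $\sum_{i\in I}\phi(\inr{W_i,v})$. This choice is independent of all the gaussian vectors, and $F_{x_v}(0)=\frac12$. The conditional expectation of $F_{x_v}(0)-F_{m,x_v}(0)$ is therefore $\frac1m\sum_{i\in I}\phi(\inr{W_i,v})$, and so $\E Z_m(X,A)\geq\E\,b(|I|)/m$. Finally, the binomial variable $|I|$ is at least $\lfloor mp\rfloor$ with probability at least $\frac12$.
\end{proof}

\subsection{Scales above $\delta$}

\begin{lemma}\label{lem:ex1}
There is an absolute constant $c_0>0$ with the following property. Let $n$ be an integer with $\gamma/2\leq n\leq d-1$, and put $p=c_0(\gamma/n)^{q/(q+1)}$. There is an example for which $\E Z_m(X,A)\geq c\sqrt{np/m}$ for all $m\geq n/p$, with $c$ absolute.
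\end{lemma}
\begin{proof}
Let $W$ be standard gaussian in $\R^n$, and let $T\subset S^{n-1}$ be a $\frac12$-net with $|T|\leq5^n$. If $c_0$ is small, then $p\leq\frac14$ and Lemma \ref{lem:plant} gives $\gamma_1(A)\leq\gamma$. It remains to show that $b(N)\gtrsim\sqrt{nN}$ for $N\geq n$.

Let $\bar W=\frac1N\sum_{i\leq N}W_i$. Choose $v\in T$, as a function of $\bar W$, with $\inr{\bar W,v}\geq\frac12\|\bar W\|_2$. Given $\bar W$, each $\inr{W_i,v}$ is gaussian with mean $\inr{\bar W,v}$ and variance $1-1/N$. Since $\E\phi(t+\sigma g)=\phi(t/\sqrt{1+\sigma^2})$, and $\sqrt N\,\bar W$ is standard gaussian in $\R^n$,
\[ b(N)\geq N\,\E\phi(\|\bar W\|_2/3)\geq c'N\sqrt{n/N}.\qedhere \]
\end{proof}

\subsection{Scales below $\delta$}

\begin{lemma}\label{lem:ex2}
Let $0<\eps\leq1$ and $d>K$, and suppose that $k_1=(K/\Lambda)^{2/3}d^{1/3}$ is at least $20K$. There are an example and an integer $m\geq k_1/\eps$ for which $\E Z_m(X,A)\gtrsim\eps$.
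\end{lemma}
\begin{proof}
Put $n=d-1$ and $N=\lceil k_1\rceil$. From $k_1^3\leq K^2d\leq k_1^2d/400$ we get $N\leq n/100$.

We choose $W$ with $\|W\|_2=\sqrt n$ and with a small number $M$ of values. For $q=2$, let $W$ be uniform on the $M=2n$ signed coordinate vectors of length $\sqrt n$. For $q>2$, note that there are at most $d^{\ell_0}$ monomials of degree at most $\ell_0$ in $n$ variables. By Carath\'eodory's theorem, some measure on $\{-1,1\}^n$ with at most $d^{\ell_0}+1$ atoms has the same moments up to degree $\ell_0$ as the uniform measure. Let $W$ be its symmetrisation, so that $M\leq4d^{\ell_0}$. It is isotropic, and Khintchine's inequality gives
\[ \|\inr{W,v}\|_{L_q}\leq\|\inr{W,v}\|_{L_{\ell_0}}\leq\sqrt{\ell_0}\|v\|_2\leq\sqrt{2q}\|v\|_2 . \]
As $N\geq K$, in both cases $\log(e+M/N)\lesssim\Lambda$.

Let $R=10\sqrt{N/n}\leq1$. Let $T$ consist of $0$ and of those vectors $\frac1n(w_1+\dots+w_N)$, with all $w_i$ in the support of $W$, whose norm is at most $R$. Then $|T|\leq1+\binom{M+N-1}N$, so $\log(2|T|)\lesssim N\Lambda$. By Lemma \ref{lem:plant},
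\[ \gamma_1(A)\lesssim p^{1+1/q}N^{3/2}d^{-1/2}\Lambda\lesssim p^{1+1/q}K=(p/\eps)^{1+1/q}\gamma . \]
Thus $p=c\eps$, with a small $c=c(q)\leq\frac14$, produces an example.

Now let $v=\frac1n\sum_{i\leq N}W_i$. Then $\inr{W_i,v}=1+\zeta_i$, where $\E\zeta_i^2=(N-1)/n\leq\frac1{100}$. Since $\phi(1)\geq0.34$ and $\phi$ is $0.4$-Lipschitz, $\E\phi(\inr{W_i,v})\geq0.3$. Also $\E\|v\|_2^2=N/n$, so $\P(v\notin T)\leq\frac1{100}$. Replacing $v$ by $0$ on that event shows that $b(N)\geq N/4$. For $m=\lceil N/p\rceil$ we conclude that $\E Z_m(X,A)\geq N/(8m)\geq p/16$.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Multiplying $\eps$ by a constant changes $k_q(K,d)/\eps$ by at most a constant factor. The upper bound therefore follows from Proposition \ref{prop:upper}, applied to a small multiple of $\eps$. For the same reason, the lower bound follows once we find, for every $0<\eps\leq1$, an example and an integer $m\gtrsim k_q(K,d)/\eps$ with $\E Z_m(X,A)\geq c\eps$. Indeed, one then applies this with $2\eps/c$ in place of $\eps$, and sets $\eps_0=c/2$.

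Use Lemma \ref{lem:ex1} with $n=\min\{d-1,\lfloor K\rfloor\}$, which is at least $\frac12\min\{d,K\}\geq\gamma/2$. Here $p=c_0\eps(K/n)^{q/(q+1)}\geq c_0\eps$. Hence $m=\lceil np/(c_0\eps)^2\rceil$ is at least $n/p$, and
\[ \E Z_m(X,A)\gtrsim\eps,\qquad\eps m\gtrsim K^{q/(q+1)}n^{1/(q+1)}. \]
The last quantity is of order $k_q(K,d)$ if $d\leq K$, and of order $K$ if $d>K$. This settles every case except $d>K$ and $k_1\geq20K$, which is Lemma \ref{lem:ex2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We may assume that $\Delta\leq1$. In both regimes,
\[ k_2(K,d)\leq2K^{2/3}d^{1/3}=2\gamma^{2/3}d^{1/3}/\eps . \]
Apply Proposition \ref{prop:upper} with $q=2$, $L=1$ and $\eps$ a small multiple of $\sqrt\Delta$. If $c_1(D)$ is large enough, it gives $\E Z_m(X,A)\leq\sqrt\Delta/2$. The first claim now follows from \eqref{eq:conc} with $t=\sqrt\Delta/2$. The converse is Lemma \ref{lem:ex1} with $q=2$ and $n=d-1$.
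\end{proof}

\begin{thebibliography}{99}

\bibitem{BM}
D.~Bartl and S.~Mendelson.
\newblock A uniform Dvoretzky--Kiefer--Wolfowitz inequality.
\newblock arXiv:2312.06442.

\bibitem{BMg}
D.~Bartl and S.~Mendelson.
\newblock Empirical approximation of the gaussian distribution in $\R^d$.
\newblock {\em Advances in Mathematics}, 460:110041, 2025.

\bibitem{BMs}
D.~Bartl and S.~Mendelson.
\newblock Structure preservation via the Wasserstein distance.
\newblock {\em Journal of Functional Analysis}, 288(7):110810, 2025.

\bibitem{BM26}
D.~Bartl and S.~Mendelson.
\newblock On the structure of marginals in high dimensions.
\newblock arXiv:2603.17291.

\bibitem{BCG}
S.~Bobkov, G.~Chistyakov, and F.~G\"otze.
\newblock {\em Concentration and Gaussian Approximation for Randomized Sums}.
\newblock Springer, 2023.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock {\em Concentration Inequalities}.
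\newblock Oxford University Press, 2013.

\bibitem{CG}
O.~Catoni and I.~Giulini.
\newblock Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression.
\newblock arXiv:1712.02747.

\bibitem{CD}
S.~Chatterjee and A.~Dembo.
\newblock Nonlinear large deviations.
\newblock {\em Advances in Mathematics}, 299:396--450, 2016.

\bibitem{DS}
S.~Dirksen and N.~Q.~D.~Strachan.
\newblock A resolution of the Gaussian hyperplane tessellation conjecture on the sphere.
\newblock arXiv:2508.05194.

\bibitem{DKW}
A.~Dvoretzky, J.~Kiefer, and J.~Wolfowitz.
\newblock Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator.
\newblock {\em Annals of Mathematical Statistics}, 27:642--669, 1956.

\bibitem{Eldan}
R.~Eldan.
\newblock Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations.
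\newblock {\em Geometric and Functional Analysis}, 28:1548--1596, 2018.

\bibitem{LT}
M.~Ledoux and M.~Talagrand.
\newblock {\em Probability in Banach Spaces}.
\newblock Springer, 1991.

\bibitem{LM}
G.~Lugosi and S.~Mendelson.
\newblock Multivariate mean estimation with direction-dependent accuracy.
\newblock arXiv:2010.11921.

\bibitem{Massart}
P.~Massart.
\newblock The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\newblock {\em Annals of Probability}, 18:1269--1283, 1990.

\bibitem{OR}
R.~I.~Oliveira and Z.~F.~Rico.
\newblock Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails.
\newblock arXiv:2209.13485.

\end{thebibliography}

\end{document}
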